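# Necessary and Sufficient Conditions on the Affinity Graph in Convex Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which affinity graphs make convex clustering consistent in mean squared error. For graphs independent of the noise, consistency holds if and only if, after relabeling $o(n)$ samples, the between-cluster weight is too small to pay for cutting the graph into linearly many pieces. This follows from a two-sided finite-sample bound that holds for every weighted graph and every dimension, has no logarithmic factors, and has sharp exponents. We then let the graph depend on the noise. In fixed dimension, consistency survives every such dependence if and only if no bounded multiple of the between-cluster weight can pay for splitting a cluster into two large parts. This condition also makes the fitted centroids fuse into the correct clusters. For Gaussian noise in dimension $p\gg\log n$, the first criterion applies whatever the dependence. On two-block random graphs, the threshold is exactly $np_w\to\infty$ and $p_b/p_w\to0$.

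## 1. Introduction

Given data $X\in\mathbb R^{n\times p}$ and symmetric affinities $\Phi_{ij}\ge0$, convex clustering [7, 12] assigns to sample $i$ the $i$th row of

$$
\hat U_\gamma=\operatorname*{arg\,min}_{V\in\mathbb R^{n\times p}}\ \tfrac12\|V-X\|^2+\gamma\,\mathrm{TV}(V),\qquad \mathrm{TV}(V)=\sum_{i<j}\sqrt{\Phi_{ij}}\,\|V_i-V_j\|. \tag{1}
$$

Norms are Euclidean or Frobenius, and samples with equal rows form a cluster. Practitioners have long known that the result depends strongly on $\Phi$ [3, 7]. The basic theoretical question is which choices of $\Phi$ work.

Most guarantees concern particular choices. Uniform affinities are studied in [9, 18], graphs that are complete within each cluster in [17], and kernel weights on disjoint supports in [4]. Rosen and Xu [14] consider a general connected graph, as does [13] for biclustering. For $X=U+E$, they bound the error through the *oracle term*

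$$
n^{-1}\|F^\dagger E\|_{\max}\,\mathrm{TV}(U), \tag{2}
$$

where $F$ is the weighted incidence matrix, and they estimate $F^\dagger$ using commute times. This proves consistency on two-block random graphs with average degree $\gg\sqrt{n\log n}$, under further conditions on the edge probabilities. Their conditions are only sufficient, and they leave open how to control (2) when $\Phi$ depends on the noise.

For $p=1$, problem (1) is total variation denoising on a graph. Hütter and Rigollet [8] bound its risk using the same pseudoinverse. Padilla, Sharpnack, Scott and Tibshirani [11] obtain a bound for all connected unweighted graphs by comparison with a path. Chatterjee and Ghoshal [2] give pointwise formulas for the solution. To our knowledge, no necessary and sufficient condition for consistency on general graphs has been given, even for $p=1$.

In this article we give such conditions. The idea is to treat the weight of the between-cluster edges as a budget and to ask what else that budget could cut. If the graph is independent of the noise, the budget must be unable to *shatter* the graph (Theorem 1). If the dependence is arbitrary, it must be unable to *split* a cluster (Theorem 3). These statements apply to each graph and signal individually, and the lower bounds hold even when $\gamma$ is chosen with knowledge of the truth. We also give a criterion for any particular data-dependent graph in fixed dimension (Theorem 2), and we find the dimension above which dependence stops mattering (Theorem 4).

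## 2. Convex Clustering Setup and a Two-Sided Bound

We condition on the true labels and use the noise level as the unit of length. This loses nothing, because scaling $X$ and $\gamma$ together scales $\hat U_\gamma$.

**Assumption 1.** $X=U+E$ with $n\ge2$. The matrix $U$ is deterministic, and its distinct rows $c_1,\dots,c_m$ define clusters $C_1,\dots,C_m$. The rows of $E$ are i.i.d. with mean zero, $\mathbb E\|E_i\|^2=1$ and $\mathbb E\|E_i\|^6\le L$.

Spherical Gaussian noise has $L\le15$ in every dimension. The letters $c,C$ denote positive constants depending only on $L$. Write

$$
\ell(\gamma)=\frac{\|\hat U_\gamma-U\|^2}{n},\qquad \ell^*=\inf_{\gamma\ge0}\ell(\gamma),\qquad B^2=\frac1n\sum_i\|U_i-\bar u\|^2,
$$

where $\bar u$ is the average row of $U$. In the original units, $\ell(\gamma)$ is the mean squared error of [14] divided by the average noise variance per entry.

The affinity graph has nodes $[n]$ and weights $w_{ij}=\sqrt{\Phi_{ij}}$. It need not be connected. For $A\subseteq[n]$, let $w(\partial A)$ be the total weight of the edges leaving $A$, and let $E(A)=\sum_{i\in A}E_i$. The *weight of a partition* is the total weight of the edges joining different parts.

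**Definition 1 (Shattering profile and index).** Let $K(s)$ be the largest number of parts in a partition of $[n]$ of weight at most $s$. For any function $P:[0,\infty)\to[0,\infty)$, define the index

$$
\psi_P=\frac1n\inf_{V}\Big\{\|U-V\|^2+P(\mathrm{TV}(V))\Big\}.
$$

The index $\psi_K$ lies in $[1/n,1]$ and does not involve the noise. The infimum over $V$ discounts a few badly connected samples.

**Theorem 1.** *Under Assumption 1, every deterministic affinity graph satisfies*

$$
\frac{c\,\psi_K^2}{(1+B)^2}\ \le\ \mathbb E\,\ell^*\ \le\ \inf_\gamma\mathbb E\,\ell(\gamma)\ \le\ C\,\psi_K^{2/3}.
$$

*More precisely, let $k$ be an integer with $n\psi_K<k<n$, and let $s_k$ be the least weight of a partition into $k+1$ parts. Then $\gamma=8n^{1/3}k^{2/3}/s_k$ gives $\mathbb E\ell(\gamma)\le C(k/n)^{2/3}$.*

Once a target level $k$ is chosen, this $\gamma$ depends only on the graph. The number $s_k$ can be approximated within a factor of two in polynomial time [15]. As in Cheeger's inequality, the two sides of the bound have different exponents, and both are attained.

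**Proposition 1.** *With $p=1$, two fixed centers and Rademacher noise, there are sequences with $\psi_K\to0$ on which $\mathbb E\ell^*\le C\psi_K^2$, and others with $\psi_K\to0$ on which $\mathbb E\ell^*\ge c\psi_K^{2/3}$.*

Call a sequence of problems *regular* if $L$ and $m$ are bounded and the distances between distinct centers stay between two positive constants. This covers fixed centers with a fixed noise law. It also covers growing $p$ when the centers differ by about one noise standard deviation per feature. A *near-correct labeling* is one that differs from the true labeling at $o(n)$ samples.

**Corollary 1.** *For a regular sequence with deterministic graphs, the following are equivalent.*

1. *$\ell^*\to0$ in probability.*
2. *$\mathbb E\ell(\gamma_n)\to0$ for some deterministic $\gamma_n$.*
3. *$\psi_K\to0$.*
4. *Some near-correct labeling has between-cluster weight $s$ with $K(s)=o(n)$.*

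*For random graphs independent of $E$, statement 1 holds if and only if $\psi_K\to0$ in probability.*

## 3. Further Bounds for Graphs That Depend on the Noise

A graph built from the data can place samples with similar noise behind a cheap cut. To measure this, put $\theta_s(A)=\min\{1,s/w(\partial A)\}$, with $\theta_s(A)=1$ when $w(\partial A)=0$, and define

$$
N(s)=\max_{A\subseteq[n]}\theta_s(A)\,\|E(A)\|.
$$

**Theorem 2.** *Under Assumption 1, let $p$, $L$ and $B$ be bounded, and let $\Phi$ depend on $E$ in any way. Then $\ell^*\to0$ in probability if and only if $\psi_N\to0$ in probability.*

Thus $\psi_N$ is a version of the oracle term that is necessary as well as sufficient. To compare the two, note that on a connected graph $FF^\dagger E$ is the centered noise. Hence $\|E(A)\|\le\|E([n])\|+\sqrt p\,\|F^\dagger E\|_{\max}\,w(\partial A)$, and $\psi_N$ is at most $\|E([n])\|/n$ plus $\sqrt p$ times (2).

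Like (2), the index $\psi_N$ involves the noise. For a condition on the graph and labels alone, define

$$
\mathrm{split}(A)=\sum_{a=1}^m\min\{|C_a\cap A|,\,|C_a\setminus A|\},\qquad J(s)=1+\max_{A\subseteq[n]}\theta_s(A)\,\mathrm{split}(A).
$$

Roughly, $J(s)=o(n)$ says that separating a positive fraction of the samples from their clusters costs much more than $s$.

Let $q(\gamma)$ count the samples that remain after removing, from each true cluster, a largest group with identical rows of $\hat U_\gamma$. A *rearrangement* of $\Phi$ is a matrix $(\Phi_{\pi(i)\pi(j)})$, where the permutation $\pi$ preserves each cluster and may depend on $E$. Rearranging changes only how the graph is coupled to the noise, so it preserves $\psi_K$ and $\psi_J$.

**Theorem 3.** *Suppose Assumption 1 holds.*

*(a) There is a function $Q$ of $E$ with $\mathbb EQ\le C$ such that, for every realization of $E$ and every $\Phi$,*

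$$
\ell(\gamma)+\frac{q(\gamma)}n\le C\,m\,Q\,\sqrt{\psi_J}.
$$

*Here $\gamma$ depends only on $(\Phi,U)$ and is the same for all rearrangements of $\Phi$.*

*(b) Every deterministic $\Phi$ has a rearrangement for which $\mathbb E\ell^*\ge c\,\psi_J^2/\big(p(1+B)^2\big)$.*

Part (a) applies to any data-driven construction of $\Phi$, in any dimension. It yields exact ties between fitted centroids without requiring the complete within-cluster graphs of [17].

**Corollary 2.** *For a regular sequence with bounded $p$ and deterministic graphs, the following are equivalent.*

1. *$\ell^*\to0$ in probability under every sequence of rearrangements.*
2. *For some deterministic $\gamma_n$ and every sequence of rearrangements, $\ell(\gamma_n)\to0$ in probability and the fitted partition equals the true one outside a set of $o_P(n)$ samples.*
3. *$\psi_J\to0$.*
4. *Some near-correct labeling has between-cluster weight $s$ with $J(s)=o(n)$.*

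The two criteria differ. A path whose two halves are the clusters has $\psi_K\to0$. But one edge deletion bisects a cluster, so $\psi_J\not\to0$. In high dimension the weaker criterion suffices.

**Theorem 4.** *Under Assumption 1 with spherical Gaussian noise, the following holds with probability at least $1-Ce^{-cp}$, simultaneously for all $\Phi$:*

$$
\ell^*\le C\Big(\psi_K^{2/3}+\frac{\log n}p\Big),\qquad\text{and}\qquad \ell^*\ge\frac{c\,\psi_K^2}{(1+B)^2}\ \text{ whenever }\ \psi_K\ge\frac{C\log n}p.
$$

*Conversely, for $n\ge4$ there is a noise-dependent graph with $\psi_K\le m/\sqrt n$ and $\mathbb E\ell^*\ge c\min\{1,(\log n)/p\}$.*

For regular Gaussian sequences, the shattering criterion therefore governs all noise-dependent graphs exactly when $p/\log n\to\infty$.

### 3.1 Thresholds for Specific Affinity Graphs

On a connected unweighted graph with maximum degree $D$, we have $\min\{n,s/D\}\le K(s)\le s+1$. If $D$ is bounded, relabeling $o(n)$ samples affects $o(n)$ edges. By Corollary 1, consistency then holds if and only if there are $o(n)$ between-cluster edges. For $p=1$, sufficiency follows from [11]. The general bound in [14, Lemma 1] needs $o(\sqrt{n/\log n})$ such edges.

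The next result settles the model of [14, Theorem 2].

**Corollary 3.** *Consider a regular sequence with two equal clusters. Independently of each other and of $E$, let the $\Phi_{ij}$ be Bernoulli with mean $p_w$ within clusters and $p_b$ between clusters. Then $\ell^*\to0$ in probability if and only if*

$$
np_w\to\infty\qquad\text{and}\qquad p_b/p_w\to0.
$$

*Under these conditions, a suitable $\gamma$ gives both consistency and recovery of the partition outside $o_P(n)$ samples. This remains true if $\Phi_{ij}$ is multiplied by $\exp(-\tau\|X_i-X_j\|^2)$ for a fixed $\tau\ge0$.*

Any diverging degree is enough, and no logarithmic gap between $p_w$ and $p_b$ is needed.

## 4. Discussion and Future Directions

Rosen and Xu [14] argue that the affinities should be tuned along with $\gamma$, trading between-cluster edges against connectivity. Our results identify the connectivity that enters this trade. For a graph built from independent side information, it is the cost of shattering the graph. For a graph that may follow the noise in low dimension, it is the cost of splitting a cluster.

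Three questions remain open. First, when $1\ll p\lesssim\log n$, the condition $\psi_J\to0$ is sufficient under arbitrary dependence, but we have no matching necessary condition. Second, our lower bounds weaken as $B\to\infty$, so they do not give a criterion for centers whose separation diverges on the scale of the noise. Third, the best $\gamma$ depends on $U$, and we have not analyzed a rule that selects it from the data.

## Appendix A. Proofs of main results

Translating $U$ changes neither the loss nor the indices. We therefore take $\bar u=0$, so that $\|U\|=B\sqrt n$. Write $M=n^{-1}\sum_i\|E_i\|^4$.

### A.1 Two basic lemmas

The optimality conditions for $\hat U=\hat U_\gamma$ are

$$
X_i-\hat U_i=\gamma\sum_jw_{ij}\xi_{ij}, \tag{3}
$$

where $\xi_{ij}=-\xi_{ji}$, $\|\xi_{ij}\|\le1$, and $\xi_{ij}$ is the unit vector along $\hat U_i-\hat U_j$ when these rows differ. With $\Delta=\hat U-U$, it follows that

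$$
\langle E-\Delta,T\rangle\le\gamma\,\mathrm{TV}(T)\ \text{ for all }T,\quad\text{with equality at }T=\hat U. \tag{4}
$$

Summing (3) over $i$ gives the first bound below, and taking $\gamma=0$ gives the second:

$$
\|E([n])\|^2/n^2\le\ell^*\le\|E\|^2/n. \tag{5}
$$

The right side is uniformly integrable. Thus $\ell^*\to0$ in probability if and only if $\mathbb E\ell^*\to0$.

The first lemma is a standard oracle inequality; compare [8].

**Lemma 1.** *Suppose that*

$$
\langle E,T\rangle\le r\|T\|+\gamma\,\mathrm{TV}(T)\quad\text{for all }T. \tag{6}
$$

*Then $n\ell(\gamma)\le\|U-V\|^2+r^2+4\gamma\,\mathrm{TV}(V)$ for every $V$.*

*Proof.* By (4) and (6),

$$
\langle\Delta,\hat U-V\rangle\le\langle E,\hat U-V\rangle+\gamma\mathrm{TV}(V)-\gamma\mathrm{TV}(\hat U)\le r\|\hat U-V\|+2\gamma\mathrm{TV}(V).
$$

Twice the left side equals $\|\Delta\|^2+\|\hat U-V\|^2-\|U-V\|^2$. Now use $2rx-x^2\le r^2$. ∎

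Lower bounds come from testing (4) against a matrix correlated with the noise, as in Bellec's noise barrier [1]. Comparing that matrix with $\hat U$ itself eliminates $\gamma$.

**Lemma 2.** *Let $\psi=\psi_P$ and $s_0=\min\{\mathrm{TV}(V):\|U-V\|^2\le n\psi/2\}$. Then $P(s_0)\ge n\psi/2$. Let $T$, possibly random, satisfy $\mathrm{TV}(T)\le s_0$ and $\|T\|^2\le n$.*

*(a) If $\ell^*<\psi/2$, then $\langle E,T-U\rangle\le n\sqrt{\ell^*}\,\big(1+B+\|E\|/\sqrt n\big)$.*

*(b) If $\psi\ge1/n$ is deterministic and $\mathbb E\langle E,T\rangle^2\le4n^2\psi$, then $\mathbb E\langle E,T\rangle\le C(1+B)\,n\sqrt{\mathbb E\ell^*}$. This also holds when the rows of $E$ have been permuted within clusters in a noise-dependent way.*

*Proof.* The first claim follows by inserting a minimizing $V$ into the definition of $\psi$.

(a) If $\ell(\gamma)\le\psi/2$, then $\mathrm{TV}(T)\le s_0\le\mathrm{TV}(\hat U)$. So (4) gives $\langle E-\Delta,T\rangle\le\langle E-\Delta,U+\Delta\rangle$, and hence

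$$
\langle E,T-U\rangle\le\langle\Delta,\,T-U+E\rangle.
$$

Apply Cauchy–Schwarz and let $\ell(\gamma)$ approach $\ell^*$.

(b) Both $\langle E,U\rangle$ and $\|E\|$ are invariant under permutations within clusters. The former has mean zero and second moment at most $nB^2\le n^2\psi B^2$. So $Y=\langle E,T-U\rangle$ satisfies $\mathbb EY=\mathbb E\langle E,T\rangle$ and $(\mathbb EY^2)^{1/2}\le(2+B)n\sqrt\psi$. By (a), Cauchy–Schwarz and Markov's inequality,

$$
\mathbb EY\le(2+B)n\sqrt{\mathbb E\ell^*}+(\mathbb EY^2)^{1/2}\,\mathbb P(\ell^*\ge\psi/2)^{1/2}\le(1+\sqrt2)(2+B)\,n\sqrt{\mathbb E\ell^*}.\qquad∎
$$

### A.2 Proof of Theorem 1

For a fixed ordered set $I$ of nodes, let $H_I$ be the largest norm of an initial partial sum of $(E_i)_{i\in I}$. Doob's inequality and the Marcinkiewicz–Zygmund inequality in Hilbert space give the dimension-free bound

$$
\mathbb EH_I^6\le C|I|^3. \tag{7}
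$$

We first treat a path.

**Lemma 3.** *Fix an ordered list of nodes $1,\dots,d$ and a number $\Lambda\ge1$. There is a random $r\ge0$ with $\mathbb Er^2\le C(1+d/\Lambda^2)$ such that, for all $T\in\mathbb R^{d\times p}$,*

$$
\sum_{i\le d}\langle E_i,T_i\rangle\le r\|T\|+\Lambda\sum_{i<d}\|T_{i+1}-T_i\|.
$$

*Proof.* Suppose $[d]$ is divided into intervals $I$, each of which is a singleton or has $H_I\le\Lambda/2$. Subtract from $E$ its average on each interval. The partial sums of the result vanish at the ends of the intervals and have norm at most $\Lambda$. Summation by parts gives the inequality with

$$
r^2=\sum_I\|E(I)\|^2/|I|. \tag{8}
$$

To choose the intervals, let $j_0=\lfloor\log_2\Lambda^2\rfloor$. A block of level $j$ is a nonempty intersection of $[d]$ with a dyadic interval of length $2^j$. Start with the blocks of level $j_0$. Whenever a block of positive level has $H_I>\Lambda/2$, replace it by its children.

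Blocks of level $j_0$ contribute at most $1+2d/\Lambda^2$ to $\mathbb Er^2$. A block $I$ of level $j<j_0$ is used only if its parent $I'$ has $H_{I'}>\Lambda/2$. By Hölder's inequality and (7), it contributes at most

$$
\mathbb E\Big[\frac{\|E(I)\|^2}{|I|}\Big(\frac{2H_{I'}}\Lambda\Big)^4\Big]\le\frac{C4^j}{\Lambda^4}.
$$

There are at most $1+d/2^j$ blocks of level $j$. Summing over $j<j_0$ completes the proof. ∎

We also use the weighted tree-packing theorem of Nash-Williams and Tutte [10, 19]; see [16, Chapters 50–51]. It states that if edge weights $x\ge0$ give every partition into $j$ parts weight at least $j-1$, then some random spanning tree contains each edge $e$ with probability at most $x_e$. The greedy splitting below is in the spirit of [15], and the passage from trees to paths is from [11]. Averages of spanning trees were used for a different estimator in [5].

**Upper bound.** Since $n\psi_K<k$, some $V$ has $\|U-V\|^2\le k$ and $K(\mathrm{TV}(V))\le k$. The latter means $\mathrm{TV}(V)<s_k$, so $s_k>0$. Put $h=s_k/(2k)$ and $\Lambda=(n/k)^{1/3}$.

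Start with the single part $[n]$. Whenever a part can be divided in two by deleting internal edges of total weight at most $h$, divide it. After $k$ divisions we would have a partition into $k+1$ parts of weight at most $s_k/2$, which is impossible. So the process stops with at most $k$ parts, and every cut inside a part has weight greater than $h$.

Within each part, the weights $2w/h$ satisfy the hypothesis of the tree-packing theorem. Draw a random spanning tree of each part, independently of $E$, and list its nodes in depth-first order. A depth-first traversal uses each tree edge twice. So for any $T$, the total variation along these lists has expectation at most $(4/h)\mathrm{TV}(T)$.

Apply Lemma 3 to each list, combine the parts by Cauchy–Schwarz, and average over the trees. This gives (6) with

$$
\gamma=4\Lambda/h=8n^{1/3}k^{2/3}/s_k,\qquad\mathbb Er^2\le C(k+n/\Lambda^2).
$$

Lemma 1 now yields $n\mathbb E\ell(\gamma)\le Cn^{1/3}k^{2/3}$.

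Finally, take $k=\lfloor n\psi_K\rfloor+1\le2n\psi_K$. If this $k$ is at least $n$, then $\psi_K\ge1/2$ and $\gamma=0$ suffices.

**Lower bound.** Use Lemma 2 with $P=K$, and let $k=\lceil n\psi/2\rceil\le n\psi$. Choose $k$ parts $S_1,\dots,S_k$ of a partition of weight at most $s_0$. Let $v_j$ be a unit vector along $E(S_j)$, and set

$$
T_i=\frac{v_j}{2\sqrt{|S_j|}}\quad(i\in S_j),\qquad T_i=0\ \text{ elsewhere}. \tag{9}
$$

Then $\mathrm{TV}(T)\le s_0$ and $\|T\|^2=k/4$, so $\mathbb E\langle E,T\rangle^2\le n^2\psi/4$.

The variable $Z_j=\|E(S_j)\|/\sqrt{|S_j|}$ satisfies $1=\mathbb EZ_j^2\le(\mathbb EZ_j)^{4/5}(\mathbb EZ_j^6)^{1/5}$. By (7), $\mathbb EZ_j\ge c$. Hence $\mathbb E\langle E,T\rangle\ge cn\psi$, and Lemma 2(b) finishes the proof. ∎

### A.3 Proof of Proposition 1

**Exponent 2.** Take equal clusters with centers $\pm1$. Use weight $1$ within clusters and weight $\rho\in[n^{-1/2},1/4]$ between them.

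If $\|U-V\|^2\le n/4$, the two cluster averages of $V$ differ by at least $1$, so $\mathrm{TV}(V)\ge\rho n^2/4$. Isolating a node costs at most $n$. Therefore $\psi_K\ge\rho/4$.

Let $\gamma=4/n$. With probability at least $1-4/n$, the cluster averages $\bar x_\pm$ of the data satisfy $\bar x_+-\bar x_-\ge1$. On this event the values $\bar x_\pm\mp2\rho$ solve (3), with $\xi_{ij}=(E_i-E_j)/2$ within clusters. Since $\ell^*\le1$ always, we get $\mathbb E\ell^*\le C\rho^2\le C\psi_K^2$. As $\rho\to0$, Theorem 1 shows that $\psi_K\to0$.

**Exponent 2/3.** Take an unweighted path with $n=400b^3$ nodes, where $b\to\infty$. Choose $400$ disjoint windows of length $3b$. Let $U=1$ on their middle thirds and $U=0$ elsewhere. Then $\psi_K\le801/n\le3/b^3$.

Suppose $\gamma>3b$, and suppose each third of some window contains a node with error less than $1/2$. Then a component $I$ of $\{\hat U>1/2\}$ lies strictly inside that window. Summing (3) over $I$ gives $2\gamma=\sum_I(X_i-\hat U_i)\le\frac32\cdot3b$, a contradiction. So every window contributes at least $b/4$ to the squared error, and $\ell(\gamma)\ge1/(4b^2)$.

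Suppose instead $\gamma\le3b$. Divide the path into $b$ intervals $I$ of length $400b^2$, and let $T=\operatorname{sign}E(I)$ on each. Khintchine's inequality gives $\mathbb E|E(I)|\ge20b/\sqrt2$. By Chebyshev's inequality, $\langle E,T\rangle\ge12b^2$ with probability tending to one. Also $\gamma\mathrm{TV}(T)\le6b^2$, so (4) gives $n\sqrt{\ell(\gamma)}\ge6b^2$.

The two cases together give $\mathbb E\ell^*\ge c/b^2\ge c\psi_K^{2/3}$. ∎

### A.4 Proof of Theorem 2

**Necessity.** Use Lemma 2 with $P=N$. Let $A$ attain $N(s_0)$, let $v$ be a unit vector along $E(A)$, and put $T=\theta_{s_0}(A)\mathbf 1_Av^\top$. Then $\langle E,T\rangle\ge n\psi_N/2$, so part (a) gives

$$
\psi_N/2\le\max\Big\{\ell^*,\ \langle E,U\rangle/n+\sqrt{\ell^*}\big(1+B+\|E\|/\sqrt n\big)\Big\}.
$$

Since $\langle E,U\rangle/n=O_P(B/\sqrt n)$, necessity follows.

**Sufficiency.** Suppose $\psi_N<\eta\le1$. By continuity of $N$, there are $V$ and $s>0$ with $\mathrm{TV}(V)\le s$ and $\|U-V\|^2+N(s)\le n\eta$. Then $\|E(A)\|\le n\eta(1+w(\partial A)/s)$ for every $A$.

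Let $e$ be a column of $E$ and let $f\in\mathbb R^n$. Let $f'$ be $f$ clipped to $[-t_0,t_0]$, where $t_0=\eta^{-2/3}\|f\|/\sqrt n$. The coarea formula $\mathrm{TV}(f)=\int w(\partial\{f>t\})\,dt$ gives

$$
\langle e,f'\rangle=\int_0^{t_0}\big[e(\{f>t\})-e(\{f<-t\})\big]dt\le2\sqrt n\,\eta^{1/3}\|f\|+\frac{n\eta}s\mathrm{TV}(f).
$$

The remainder $f-f'$ has norm at most $\|f\|$ and is supported on at most $n\eta^{4/3}$ nodes. By Hölder's inequality, $\langle e,f-f'\rangle\le\sqrt n\,\eta^{1/3}M^{1/4}\|f\|$.

Summing over columns gives (6) with $r=\sqrt{np}\,\eta^{1/3}(2+M^{1/4})$ and $\gamma=\sqrt p\,n\eta/s$. Lemma 1 yields $\ell^*\le Cp(1+M)\eta^{2/3}$. Since $\mathbb EM\le C$, sufficiency follows. ∎

### A.5 Proof of Theorem 3

The key lemma shows that incomplete fusion produces a cheap cut, however close together the unfused centroids are. Its last step uses the random hyperplane rounding of [6].

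**Lemma 4.** *Fix any data, graph, $\gamma>0$ and nonempty $S\subseteq[n]$. Let $R=\sum_i\|X_i-\hat U_i\|$, and let $q_S$ be $|S|$ minus the largest multiplicity of a row of $\hat U$ in $S$. There is a random set $A$ such that*

$$
\mathbb E_A\,w(\partial A)\le\frac R\gamma,\qquad\mathbb E_A\min\{|S\cap A|,|S\setminus A|\}\ge\frac{q_S}{16\pi}.
$$

*Proof.* If $q_S=0$, take $A=\emptyset$. Otherwise put $q'=\lceil q_S/2\rceil$.

*Choosing a scale.* Among the closed balls that omit fewer than $q'$ of the points $(\hat U_i)_{i\in S}$, take one of least radius. Call its center $a$ and its radius $\rho$. Then $\rho>0$, and the ball contains at least $|S|/2$ of the points. By minimality, for each $i$ at least $q'$ indices $j\in S$ satisfy $\|\hat U_i-\hat U_j\|\ge\rho$.

*Localizing the penalty.* Let $\Pi$ be the projection onto the ball $\mathcal B$ with center $a$ and radius $4\rho$. Let $d_{ij}$ be the length of the part of the segment $[\hat U_i,\hat U_j]$ inside $\mathcal B$.

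If $\hat U_i\ne\hat U_j$, the function $t\mapsto\langle\xi_{ij},\Pi(\hat U_j+t\xi_{ij})\rangle$ is nondecreasing, and it has slope one inside $\mathcal B$. Hence $\langle\xi_{ij},\Pi\hat U_i-\Pi\hat U_j\rangle\ge d_{ij}$ for all $i,j$. Take the inner product of (3) with $\Pi\hat U_i-a$ and sum over $i$ to get

$$
\gamma\sum_{i<j}w_{ij}d_{ij}\le4\rho R. \tag{10}
$$

*Mapping to a sphere.* For $x=\pi(u-a)/(4\rho)$, define a point on the unit sphere of $\mathbb R^{p+1}$ by

$$
\Gamma(u)=\Big(\frac{\sin\|x\|}{\|x\|}\,x,\ \cos\|x\|\Big)\quad\text{if }u\in\mathcal B,\qquad\Gamma(u)=(0,-1)\quad\text{otherwise}.
$$

This map is continuous. As a function of $x$, its derivative on $\mathcal B$ has singular value $1$ in the radial direction and $\sin\|x\|/\|x\|$ in the others. So the angle between $\Gamma(\hat U_i)$ and $\Gamma(\hat U_j)$ is at most $\pi d_{ij}/(4\rho)$.

Now suppose $\|u-a\|\le\rho$ and $\|u-v\|\ge\rho$. We claim that the angle between $\Gamma(u)$ and $\Gamma(v)$ is at least $1/2$. If $\Gamma(v)$ is outside the open upper hemisphere, the angle is at least $\pi/4$. Otherwise the shortest arc between them stays in that hemisphere, where the singular values are at least $2/\pi$. Its length is then at least $(2/\pi)(\pi/4)=1/2$.

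*Rounding.* Let $A=\{i:\langle g,\Gamma(\hat U_i)\rangle>0\}$ with $g$ standard Gaussian. Two nodes are separated with probability equal to their angle divided by $\pi$. So (10) gives the first claim.

At least $|S|q'/4\ge|S|q_S/8$ unordered pairs in $S$ are each separated with probability at least $1/(2\pi)$. The second claim follows because $\min\{|S\cap A|,|S\setminus A|\}\ge|S\cap A|\,|S\setminus A|/|S|$. ∎

**Proof of (a).** Put $\eta=2\psi_J\in[2/n,2]$. By continuity of $J$, there are $V$ and $s>0$ with $\mathrm{TV}(V)\le s$ and $\|U-V\|^2+J(s)\le n\eta$. Set $\gamma=3n\sqrt\eta/s$. The same $\eta$ and $s$ serve for every rearrangement. By the definition of $J$,

$$
\mathrm{split}(A)\le n\eta\,\max\{1,w(\partial A)/s\}\quad\text{for all }A. \tag{11}
$$

Let a bar denote averaging within true clusters, and put $Q=1+M+\|\bar E\|^2/m$. Since $\mathbb E\|\bar E\|^2=m$, we have $\mathbb EQ\le C$.

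*A Poincaré inequality.* For $f\in\mathbb R^n$, let $\mu_i$ be a median of $f$ on the cluster of $i$, the same one throughout that cluster. Then $\|f-\mu\|_1=\int\mathrm{split}(\{f>t\})\,dt$.

By (11), the levels with $w(\partial\{f>t\})\ge s$ contribute at most $n\eta\,\mathrm{TV}(f)/s$. At the other levels, the counted nodes are among the $\lfloor n\eta\rfloor$ largest or smallest values in their cluster. Those levels contribute at most $\sqrt{2mn\eta}\,\|f-\mu\|$.

A median is within one standard deviation of the mean, so $\|f-\mu\|\le\sqrt2\|f\|$. Also $\|f-\bar f\|_1\le2\|f-\mu\|_1$. Therefore

$$
\|f-\bar f\|_1\le\frac{2n\eta}s\mathrm{TV}(f)+4\sqrt{mn\eta}\,\|f\|.
$$

Apply this to $f=Tg$ with $g$ standard Gaussian in $\mathbb R^p$, and take expectations. Since $\mathbb E|\langle x,g\rangle|=\sqrt{2/\pi}\,\|x\|$,

$$
\sum_i\|T_i-\bar T_i\|\le\frac{2n\eta}s\mathrm{TV}(T)+6\sqrt{mn\eta}\,\|T\|. \tag{12}
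$$

*The error.* Write $\langle E,T\rangle=\langle\bar E,T\rangle+\langle E,T-\bar T\rangle$. In the second term, use (12) for the rows with $\|E_i\|\le\eta^{-1/4}$. The other rows have total squared norm at most $nM\sqrt\eta$. As $2\eta^{3/4}\le3\sqrt\eta$, we obtain (6) with

$$
r=\|\bar E\|+\sqrt n\,\eta^{1/4}\big(6\sqrt m+\sqrt M\big).
$$

Lemma 1 gives $\ell(\gamma)\le CmQ\sqrt\eta$.

*Fusion.* Comparing objective values gives $\|X-\hat U\|^2\le\|X-V\|^2+2\gamma s\le CnQ$, so $R\le CnQ$. By Lemma 4 and (11), each cluster satisfies

$$
q_{C_a}\le16\pi n\eta\Big(1+\frac R{\gamma s}\Big)\le CQn\sqrt\eta.
$$

Summing over the clusters proves (a).

**Proof of (b).** Write $\psi=\psi_J$. If $n\psi\le4$, the claim follows from (5), which gives $\mathbb E\ell^*\ge1/n$. Otherwise, Lemma 2 provides a set $A$ and $\theta\in(0,1]$ with $\theta\,w(\partial A)\le s_0$ and $\theta\,\mathrm{split}(A)=n\psi/4$.

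Since $\mathbb E\|E_1\|\ge c$, averaging over directions yields a fixed unit vector $v$ with $\mathbb E|\langle v,E_1\rangle|\ge c/\sqrt p$. Within each cluster, permute the noise rows so that $A$ receives those with the largest values of $\langle v,E_i\rangle$. This is equivalent to rearranging $\Phi$. Put $T=\theta\mathbf 1_Av^\top$.

Consider a cluster of size $d\ge2$ whose projected noise values, before sorting, are $x_1,\dots,x_d$. The sum of the $j$ largest values of $x_i-\bar x$ is concave in $j$. It vanishes at $j=0$ and $j=d$, and its maximum is $\frac12\sum_i|x_i-\bar x|$. So it is at least

$$
\frac{\min\{j,d-j\}}{2d}\sum_i|x_i-\bar x|.
$$

We have $\mathbb E\bar x=0$, and Jensen's inequality gives $\mathbb E|x_1-\bar x|\ge\frac12\mathbb E|x_1|$. Summing over clusters, $\mathbb E\langle E,T\rangle\ge cn\psi/\sqrt p$.

To check the second moment, let $A'$ be the union of the clusters in which $A$ has a majority, and put $T'=\theta\mathbf 1_{A'}v^\top$. Then $\|T-T'\|^2\le n\psi/4$. The variable $\langle E,T'\rangle$ is unaffected by the permutation and has second moment at most $n$. Hence $\mathbb E\langle E,T\rangle^2\le n^2\psi/2+2n\le4n^2\psi$, and Lemma 2(b) proves the claim. ∎

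### A.6 Proof of Theorem 4

Here $E_i\sim\mathcal N(0,I_p/p)$. Let $b_0=\lfloor c_0p/\log n\rfloor$ for a small absolute constant $c_0$. There are at most $n^{b_0}$ nonempty sets of size at most $b_0$, and $p\|E(S)\|^2/|S|$ is $\chi^2_p$ for each of them. So with probability at least $1-Ce^{-cp}$,

$$
|S|/4\le\|E(S)\|^2\le4|S|\quad\text{whenever }|S|\le b_0\text{ or }S=[n],
$$

and also $\|E\|^2\le4n$ and $\langle E,U\rangle\le B\sqrt n$. We work on this event, which does not involve $\Phi$. If $b_0=0$, the upper bound follows from (5) and the lower bound is vacuous. So assume $b_0\ge1$.

**Upper bound.** Let $k=\lfloor n\psi_K\rfloor+1$. If $k\ge n$, use (5). Otherwise repeat the argument of Section A.2, but replace Lemma 3 as follows. Divide each list into intervals of length $b=\min\{b_0,\lceil(n/k)^{2/3}\rceil\}$, allowing the last to be shorter.

Every interval has $H_I\le2\sqrt b$, whatever the list. So (8) applies with $\Lambda=4\sqrt b$, and the total $r^2$ is at most $4(k+n/b)$. With $\gamma=4\Lambda/h$, Lemma 1 gives

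$$
n\ell^*\le C\big(k+n/b+k\sqrt b\big)\le Cn\big(\psi_K^{2/3}+(\log n)/p\big).
$$

**Lower bound.** For $C$ large, the hypothesis on $\psi=\psi_K$ gives $4/\psi\le b_0$. By Lemma 2, some partition of weight at most $s_0$ has at least $n\psi/2$ parts. At least $n\psi/4$ of them have size at most $4/\psi$. Defining $T$ by (9) on these parts gives $\langle E,T\rangle\ge n\psi/16$.

By Lemma 2(a), either $\ell^*\ge\psi/2$ or

$$
\psi/16\le B/\sqrt n+(3+B)\sqrt{\ell^*}\le3(1+B)\sqrt{\ell^*}.
$$

The last step uses $\ell^*\ge1/(4n)$, which follows from (5).

**Converse.** Let $d=\min\{p,\lfloor\frac12\log_2n\rfloor\}$. Join two samples when they lie in the same cluster and their first $d$ noise coordinates have the same signs. Then $\mathrm{TV}(U)=0$ and $K(0)\le m\sqrt n$.

Let $T_i$ consist of these $d$ signs followed by zeros. Then $\mathrm{TV}(T)=0$, so (4) gives $\langle E,T\rangle\le n\sqrt{d\,\ell^*}$. Since $\mathbb E\langle E,T\rangle=nd\sqrt{2/(\pi p)}$, we get $\mathbb E\ell^*\ge2d/(\pi p)$. ∎

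### A.7 Proofs of the corollaries

For $t\ge1$,

$$
K(ts)\le2t\,K(s),\qquad J(ts)\le t\,J(s). \tag{13}
$$

The second inequality is immediate. For the first, take a partition of weight at most $ts$ with $k=K(ts)$ parts. The boundaries of its parts have total weight at most $2ts$. So isolating the $\lfloor k/(2t)\rfloor$ cheapest parts costs at most $s$, and it leaves more than $k/(2t)$ parts.

**Corollaries 1 and 2.** We first show that statements 3 and 4 are equivalent in both corollaries. This is trivial for $m=1$. Otherwise let $\delta$ be the least distance between centers.

Given a labeling as in statement 4, let $V_i$ be the center it assigns to $i$. Then (13) shows that the index tends to zero.

Conversely, given $V$, draw $t$ uniformly from $[\delta/4,\delta/2)$. Give $i$ the label $a$ if $\|V_i-c_a\|\le t$, and the label $1$ if there is no such $a$. At most $16\|U-V\|^2/\delta^2$ labels are wrong. An edge receives two different labels only if one of these balls contains exactly one of its endpoints. At most two centers can cause this, each with probability at most $4\|V_i-V_j\|/\delta$. So some $t$ gives between-cluster weight at most $8\,\mathrm{TV}(V)/\delta$, and (13) gives statement 4.

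The rest of Corollary 1 follows from Theorem 1 and the remark after (5), conditioning on the graph if it is random.

In Corollary 2, statement 2 clearly implies 1, and Theorem 3(b) shows that 1 implies 3. If 3 holds, Theorem 3(a) gives $\ell(\gamma_n)+q(\gamma_n)/n\to0$ in probability. Discard the $q(\gamma_n)$ unfused samples and the at most $4n\ell(\gamma_n)/\delta^2$ samples with error at least $\delta/2$. Two remaining samples have equal fitted rows exactly when they share a true cluster. This proves statement 2. ∎

**Corollary 3, sufficiency.** We treat any fixed $\tau\ge0$. Fix $\varepsilon>0$, and choose $\rho$ with $\mathbb P(\|E_i\|>\rho)\le\varepsilon/8$. With probability tending to one, both of the following hold:

- At most $\varepsilon n/4$ nodes have $\|E_i\|>\rho$.
- Any two disjoint subsets of one cluster, each with at least $\varepsilon n/4$ nodes, are joined by at least $\varepsilon^2n^2p_w/32$ edges.

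The second statement follows from the Chernoff bound and a union bound over at most $3^n$ pairs, since $np_w\to\infty$.

If $\mathrm{split}(A)\ge\varepsilon n$, then some cluster has at least $\varepsilon n/4$ nodes with $\|E_i\|\le\rho$ on each side of the cut. Thus $w(\partial A)\ge e^{-2\tau\rho^2}\varepsilon^2n^2p_w/32$.

Markov's inequality gives $\mathrm{TV}(U)=o_P(n^2p_w)$. Hence $J(\mathrm{TV}(U))\le\varepsilon n+o_P(n)$, and $\psi_J\to0$ in probability. Theorem 3(a) and the discarding argument above give both conclusions.

**Corollary 3, necessity.** Suppose the conditions fail, and put $d=n(p_w+p_b)$. Along a subsequence, either $d$ is bounded, or $d\to\infty$ and $np_b/d$ is bounded away from zero.

In the first case, the expected number of isolated nodes is of order $n$. So $\mathbb E\psi_K\ge\mathbb EK(0)/n$ is bounded away from zero.

In the second case, the following both hold with probability at least $1/2$ for large $n$, by Markov's inequality and by the Chernoff and union bounds:

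- The graph has at most $nd$ edges, so $K(nd)=n$.
- Any two sets of at least $n/4$ nodes in opposite clusters are joined by at least $n^2p_b/32$ edges.

If $\|U-V\|^2\le n\delta^2/64$, each cluster has at least $n/4$ nodes with $\|V_i-U_i\|\le\delta/4$. So $\mathrm{TV}(V)\ge\delta n^2p_b/64$, which is at least a fixed fraction of $nd$. By (13), $K(\mathrm{TV}(V))$ is at least a fixed fraction of $n$.

In both cases $\psi_K$ does not tend to zero in probability. Corollary 1 then rules out consistency. ∎

## References

1. P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.
2. S. Chatterjee and D. Ghoshal. Pointwise minmax representations for total variation denoising on graphs. arXiv:2611.25287, 2026.
3. E. C. Chi and K. Lange. Splitting methods for convex clustering. *J. Comput. Graph. Statist.* 24, 2015.
4. A. Dunlap and J.-C. Mourrat. Local versions of sum-of-norms clustering. *SIAM J. Math. Data Sci.* 4, 2022.
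5. Z. Fan and L. Guan. Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *Ann. Statist.* 46, 2018.
6. M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* 42, 1995.
7. T. D. Hocking, A. Joulin, F. Bach and J.-P. Vert. Clusterpath: an algorithm for clustering using convex fusion penalties. *ICML*, 2011.
8. J.-C. Hütter and P. Rigollet. Optimal rates for total variation denoising. *COLT*, 2016.
9. T. Jiang, S. Vavasis and C. W. Zhai. Recovery of a mixture of Gaussians by sum-of-norms clustering. *J. Mach. Learn. Res.* 21, 2020.
10. C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.* 36, 1961.
11. O. H. M. Padilla, J. Sharpnack, J. G. Scott and R. J. Tibshirani. The DFS fused lasso: linear-time denoising over general graphs. *J. Mach. Learn. Res.* 18, 2018.
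12. K. Pelckmans, J. De Brabanter, J. A. K. Suykens and B. De Moor. Convex clustering shrinkage. *PASCAL Workshop on Statistics and Optimization of Clustering*, 2005.
13. S. Rosen, E. C. Chi and J. Xu. Biconvex biclustering. arXiv:2604.03936, 2026.
14. S. Rosen and J. Xu. Affinity graph connectivity in convex clustering. arXiv:2605.24673, 2026.
15. H. Saran and V. V. Vazirani. Finding $k$ cuts within twice the optimal. *SIAM J. Comput.* 24, 1995.
16. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
17. D. Sun, K.-C. Toh and Y. Yuan. Convex clustering: model, theoretical guarantee and efficient algorithm. *J. Mach. Learn. Res.* 22, 2021.
18. K. M. Tan and D. Witten. Statistical properties of convex clustering. *Electron. J. Stat.* 9, 2015.
19. W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. *J. London Math. Soc.* 36, 1961.
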